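# Train-Test Split without Loss of Training Data: A Sharp Threshold for Noisy Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the evaluation of a policy trained by noisy gradient updates. A train-test split provides independent test data, but it changes the policy being evaluated. We show that this change can be undone. Let $N$ be the sample size, and let $\rho$ bound the sum of squared per-example updates, in units of the noise variance. Almost $N^\star=N^2/(N+\rho)$ random points can be withheld from a corrected trainer. For every dataset, the law of its output is within $e^{-\Omega(N^\star)}$ in total variation of the law of training on all $N$ points. The trainer needs a constant expected number of training runs, and the guarantee is independent of the dimension and the number of steps. The threshold is sharp, including its leading constant, and algorithmic stability alone does not imply the result. As an application, we make the reusing bias of the plug-in performance estimator exponentially small, in a regime where the bootstrap leaves a constant bias.

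## 1 Introduction

In molecular optimization, one sample of measured molecules often serves two purposes. It trains a policy that generates molecules, and it trains a predictor that scores them. Kajino, Miyaguchi, and Osogami (2022) analyzed the resulting *reusing bias* for algorithms that are entire functions of the data distribution. Their main example is a sequence of updates that are linear in the data distribution and perturbed by Gaussian noise. They found that the bootstrap leaves an error of $O(1/N^2)$, whereas a train-test split leaves an error of order $1/N$.

One reason for the failure of the split looks unavoidable. We want to deploy the policy trained on the whole sample, and a policy trained on part of it is a different policy.

Our question is *how many points can be withheld from a noisy learner without changing the law of its output*. We allow the training procedure to be modified. It must never read the withheld points, and it must reproduce the original learner on every dataset.

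We first show that the answer is $N^2/(N+\rho)$ (Section 3). A variance calculation explains this number. Keeping each point with probability $p$ and weighting it by $1/p$ perturbs the updates by a total variance of at most $(1-p)\rho/(pN)$. If this is below one, the perturbation might replace part of the learner's own noise. However, the perturbation is not Gaussian, its covariance depends on unread points, and later updates adapt to it.

We then construct a trainer that handles all three difficulties (Section 4). It inverts subsampling by inclusion-exclusion, which gives a signed measure. A saddle-point argument shows that this measure is positive on typical runs, all the way up to the threshold. Finally, we apply the trainer to performance evaluation (Section 5).

**Notation.** We write $\hat G$ for the empirical distribution of a sample $\mathcal D=(x_1,\dots,x_N)$, and $[n]=\{1,\dots,n\}$. The total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The indicator vector of $S$ is $1_S$, the all-ones vector is $\mathbf 1$, and $\mathrm i$ is the imaginary unit. Unmarked norms are Euclidean. All maps are measurable.

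## 2 Problem Setting

Let $\mathcal X$ be the space of data points, such as pairs of a molecule and its property. The following definition is the sequential noisy linear computation of Kajino et al. (2022, Appendix A.3). We also allow a data-independent drift and dependence on the whole past.

**Definition 1 (Noisy linear learner).** Given a distribution $G$ on $\mathcal X$, a noisy linear learner computes
$$
\theta_t=u_t(\theta_{<t})+\mathbb E_{X\sim G}\,\phi_t(X,\theta_{<t})+\xi_t,\qquad t=1,\dots,T,
$$
where the $\xi_t$ are independent standard Gaussian vectors in $\mathbb R^d$. We write $P(G)$ for the law of $\theta=(\theta_1,\dots,\theta_T)$. The learner has *budget* $\rho>0$ if $\sum_t\|\phi_t(x,\theta_{<t})\|^2\le\rho$ for all $x$ and $\theta$.

**Example 2 (Noisy gradient descent).** Take $u_t=\theta_{t-1}$, and let $\phi_t$ be $-\lambda_t$ times a per-example gradient of norm at most $L$. Then $\rho=L^2\sum_t\lambda_t^2$ is a budget. The loss need not be convex or smooth. After rescaling, this includes differentially private gradient descent with clipping.

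**Definition 3 (Split trainer).** Let $U$ be a uniformly random $k$-subset of $[N]$. A *$k$-split trainer* is a randomized algorithm that receives $U$ and $(x_j)_{j\notin U}$ and outputs a trajectory $\theta$. Its *distortion* is
$$
\sup_{\mathcal D\in\mathcal X^N}\mathrm{TV}\big(\text{law of }\theta,\ P(\hat G)\big).
$$

The law is taken over $U$ and the trainer's randomness, with $\mathcal D$ fixed. Thus, if the distortion is small, an observer who sees the whole dataset and the whole trajectory, but not $U$, cannot tell that any point was withheld.

## 3 Size of the Free Test Sample

Let us define
$$
N^\star:=\frac{N^2}{N+\rho},\qquad\text{so that}\qquad \frac1{N^\star}=\frac1N+\frac{\rho}{N^2}.
$$

### 3.1 Withholding Points below the Threshold

Our main result is the following. See Appendix B for its proof.

**Theorem 4.** For every $\varepsilon\in(0,1)$ there are $C,c>0$, depending only on $\varepsilon$, with the following property. For every $N$, every noisy linear learner with budget $\rho$, and every $k\le(1-\varepsilon)N^\star$, there is a $k$-split trainer with distortion at most $Ce^{-cN^\star}$. In expectation, it runs a reweighted copy of the learner at most $8/\sqrt\varepsilon$ times.

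For a fixed learner and large $N$, almost the whole sample can be withheld. For $\rho=N$, almost half can. For $N\ll\rho\ll N^2$, the sampling error can far exceed the learner's noise, and about $N^2/\rho$ points can still be withheld.

### 3.2 Limits of Split Trainers

The threshold cannot be raised, even for one step in one dimension. See Appendix C for the proofs of the next two results.

**Proposition 5.** Let $\mathcal X=\{\pm1\}$, $T=d=1$, $u_1=0$, and $\phi_1(x)=\sqrt\rho\,x$. Let $\delta$ be the distortion of any $k$-split trainer.

1. If $N^\star\ge1$, $\varepsilon\in(0,1]$, and $k\ge(1+\varepsilon)N^\star$, then $\delta\ge\varepsilon^2/16$.
2. If $k\ge1$, then $\delta\ge\frac12\exp\big(-\pi^2N^2/(8\rho)\big)$.

If $\rho\ge\alpha N$, then $N^2/\rho\le(1+1/\alpha)N^\star$. Hence the exponent in Theorem 4 has the optimal order whenever $\rho/N$ is bounded below.

One might attribute Theorem 4 to stability. With $\mu=\sqrt\rho/N$, replacing one point moves the concatenated updates by at most $2\mu$. The next result shows that this property is insufficient.

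**Proposition 6.** Let $0<\mu\le\delta\le1/12$. There is a statistic $h:\{\pm1\}^N\to\mathbb R$ that changes by at most $2\mu$ when one point is replaced, and for which the following holds. Every $k$-split trainer that reproduces $\mathcal N(h(\mathcal D),1)$ with distortion at most $\delta$ has
$$
k\le288\,\delta^2\log(1/\delta)/\mu^2 .
$$

For $\rho\ge N$ we have $1/\mu^2\le2N^\star$, so this is a vanishing fraction of $N^\star$ as $\delta\to0$. In summary, linearity of the updates lets the distortion be exponentially small without shrinking the test sample.

## 4 Corrected Split Trainer

We first treat the case in which points are read independently. Appendix B.5 converts this into a split of fixed size.

Consider $n$ points. Point $j$ determines vectors $v_{t,j}=v_{t,j}(\theta_{<t})$ with $\sum_t\|v_{t,j}\|^2\le\mu^2$. For $w\in\mathbb R^n$, let $P_w$ be the law of
$$
\theta_t=u_t+\sum_jw_jv_{t,j}+\xi_t .
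$$
If $n=N$ and $v_{t,j}=\phi_t(x_j,\cdot)/N$, then $P_{\mathbf 1}=P(\hat G)$.

Let $S\subseteq[n]$ contain each index independently with probability $p\in(0,1)$, and put $q=1-p$. We assume that
$$
qn\mu^2\le(1-8\gamma)p\qquad\text{for some }\gamma\in(0,1/8). \tag{1}
$$
We call $S$ *small* if $|S|q\mu^2\le(1-4\gamma)p^2$, and we set
$$
m=\frac{p^2}{\mu^2},\qquad \eta=2\gamma^2,\qquad B=\frac1{\sqrt{2\gamma}},\qquad m_0=\frac{27(1+1/\gamma)^3}{\gamma},\qquad \delta_1=\frac{2Bm}{q}e^{-\eta^2m/2}.
$$

### 4.1 Inverting Subsampling

Let $Q_S=P_{1_S/p}$ be the law of the reweighted run on $S$. Define the signed measure
$$
\Lambda_S=p^{-|S|}\sum_{R\subseteq S}(-q)^{|S\setminus R|}P_{1_R}. \tag{2}
$$
Both depend only on the points in $S$. Along a run from $Q_S$ with noise $\xi_t$, we record
$$
a_j=\sum_t\langle v_{t,j},\xi_t\rangle,\qquad K_{jl}=\sum_t\langle v_{t,j},v_{t,l}\rangle\qquad(j,l\in S).
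$$
Finally, let
$$
\Psi(z)=e^{-qz/p}\,\frac{1-qe^{-z}}p,\qquad F(a,K)=\mathbb E_{b\sim\mathcal N(0,K)}\prod_{j\in S}\Psi(a_j+\mathrm ib_j).
$$
The number $F(a,K)$ is real, by the symmetry $b\mapsto-b$.

**Lemma 7.** We have $\mathbb E_S\Lambda_S=P_{\mathbf 1}$ and $\mathrm d\Lambda_S/\mathrm dQ_S=F(a,K)$.

### 4.2 Rejection Step

The sum (2) alternates in sign, and its coefficients can be exponentially large. Nevertheless, its density is positive and bounded on typical runs.

**Lemma 8 (Positivity).** Let $m\ge m_0$, and let $S$ be small. For every positive semidefinite $K$ with $K_{jj}\le\mu^2$ and every $a$ with $\|a\|_\infty\le\eta p$, we have $0<F(a,K)\le B$.

This permits the following algorithm.

1. Draw $S$ and read its points.
2. If $S$ is not small, or $m<m_0$, or $\delta_1>1/2$, output one draw from $Q_S$.
3. Otherwise, draw runs from $Q_S$ until one is accepted, and output it. A run is accepted with probability $F(a,K)/B$ if $\|a\|_\infty\le\eta p$, and is rejected otherwise.

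The set $S$ stays fixed during step 3, so rejections consume no further data.

**Proposition 9.** Under (1), the law of the output is within $(C/q)e^{-cm}$ of $P_{\mathbf 1}$ in total variation, where $C,c>0$ depend only on $\gamma$. Given $S$, the expected number of runs is at most $2B$.

See Appendix B for the proofs. Appendix B.6 explains how to make the acceptance decision without summing the $2^{|S|}$ terms of (2).

## 5 Reducing Reusing Bias

We now let $\mathcal D$ consist of $N$ independent draws from an unknown distribution $G$.

### 5.1 Arbitrary Evaluators

The trainer never reads the points in $U$, so Theorem 4 has an immediate consequence.

**Corollary 10.** For $k\le(1-\varepsilon)N^\star$, one can produce from $\mathcal D$ a trajectory $\theta$ and $k$ test points with two properties. Conditionally on $\mathcal D$, the law of $\theta$ is within $Ce^{-cN^\star}$ of $P(\hat G)$. The test points are exactly i.i.d. from $G$ and independent of $\theta$.

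For instance, suppose that the performance of the policy is $\mathbb E_{X\sim G}\ell(\theta,X)$ for a known bounded $\ell$. This holds for importance sampling with bounded rewards and a known bounded density ratio. The test average is then unbiased conditionally on the deployed policy, and Hoeffding's inequality gives a finite-sample confidence interval.

### 5.2 Plug-in Performance Estimator

Let two noisy linear learners, with laws $P^\pi$ and $P^f$, produce a policy $\pi_\theta$ and a predictor $f_{\theta'}$ with values in $[-1,1]$. Let $J_{\rm PI}(\pi,f)$ be the mean of $f$ over the molecules generated by $\pi$. Define
$$
J(G_1,G_2)=\mathbb E\,J_{\rm PI}(\pi_\theta,f_{\theta'}),\qquad(\theta,\theta')\sim P^\pi(G_1)\otimes P^f(G_2).
$$
The reusing bias is $\mathbb E[J(\hat G,\hat G)-J(\hat G,G)]$. It would vanish if we could sample $(\theta,\theta')$ from the ideal law
$$
\mathcal I_G=\big(\mathbb E\,P^\pi(\hat G)\big)\otimes P^f(G),
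$$
in which the policy is trained on the whole sample and the predictor on the population.

**Theorem 11.** Fix $\alpha,\beta>0$. Let the policy learner have budget $\alpha N$ and the predictor learner have budget $\beta N$.

1. If $\beta(1+\alpha)<1$, there is a procedure that maps $\mathcal D$ to a pair $(\theta,\theta')$ whose law is within $Ce^{-cN}$ of $\mathcal I_G$, for every $G$. The policy comes from a split trainer with distortion at most $Ce^{-cN}$, and
$$
\big|\mathbb E\,J_{\rm PI}(\pi_\theta,f_{\theta'})-\mathbb E\,J(\hat G,G)\big|\le2Ce^{-cN}.
$$
The constants depend only on $\alpha$ and $\beta$.
2. If $\beta(1+\alpha)>1$, there are such learners for which every procedure has worst-case distance from $\mathcal I_G$ bounded away from zero as $N\to\infty$.

See Appendix D for its proof. Part 2 concerns the joint law and is not a lower bound on the bias of arbitrary real-valued estimators. Since a budget is only an upper bound, part 1 also covers any fixed pair of learners for large $N$.

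**Example 12 (Bootstrap).** Let $G$ be uniform on $\{\pm1\}$. Take the predictor learner of Proposition 5 with $\rho=\beta N$, and let $f_{\theta'}\equiv\cos\theta'$. Then
$$
J(G_1,G_2)=e^{-1/2}\cos\big(\sqrt{\beta N}\,\mathbb E_{G_2}X\big).
$$
After multiplication by $\sqrt N$, the sample mean and the bootstrap mean have unconditional limits $\mathcal N(0,1)$ and $\mathcal N(0,2)$. The bias of the bootstrap-corrected estimator therefore tends to
$$
e^{-1/2}(2e^{-\beta/2}-e^{-\beta}-1)=-e^{-1/2}(1-e^{-\beta/2})^2\ne0 .
$$

## 6 Related Work

The learner model and the evaluation problem come from Kajino et al. (2022). Gupta et al. (2021) and Iyengar et al. (2023) also avoid splitting by correcting an in-sample performance estimate. Jain et al. (2026) do so for gradient descent under Gaussian designs, and obtain consistency in a proportional limit. These methods correct an estimate. Theorem 4 corrects the trainer, after which any evaluator can be used.

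The closest conceptual predecessor is the use of Gaussian randomization in place of sample splitting (Tian and Taylor, 2018; Rasines and Young, 2021; Leiner et al., 2021; Neufeld et al., 2023). For a Gaussian mean with known variance, $N^\star$ is the effective sample size left after a noisy release, so the formula is expected from that work. Those constructions transform all the observations, and they rely on a parametric family or an asymptotic approximation. We obtain actual unread observations, for every dataset and for adaptive updates. Differential privacy supports approximate reuse of data (Dwork et al., 2015) and deletion of data (Huang and Canonne, 2023). Proposition 6 shows that an argument using only the sensitivity of a Gaussian mechanism cannot give Theorem 4.

Reducing injected noise to offset subsampling variance is a known idea in stochastic gradient Langevin dynamics (Vollmer et al., 2016). Chen et al. (2026) obtain high-accuracy samplers from stochastic gradients by rejection sampling. They count fresh oracle queries, up to logarithmic factors, whereas we reuse one subsample and count unread points with a sharp constant. Johndrow et al. (2020) derive lower bounds for subsampling MCMC from the fluctuation of unread data, which is also the principle behind Proposition 5.

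Lou et al. (2024) turn signed kernels into reductions between statistical models by rejection sampling, and our algorithm follows that pattern. The expression (2) is a partition function at negative activity. Such expressions appear in the construction of the Kirkwood closure process, where positivity is proved at sufficiently small density (Kuna et al., 2007; Frommer, 2025). Lemma 8 uses the Gram structure of the interaction to reach the sharp constant.

## 7 Conclusion and Future Work

A noisy linear learner can be reproduced while leaving almost $N^2/(N+\rho)$ points unread, and in general it cannot be reproduced with more left unread.

The result has limitations. It requires Gaussian noise, which is only an approximation for plain mini-batch SGD, and it is informative only when $\rho\ll N^2$. Our constants are not optimized: the proof gives $c$ of order $\varepsilon^5$. We make no claim about mean squared error, and the misspecification bias is unaffected.

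The budget bounds the trace of the Gram matrix of per-example updates. It remains open whether the trace can be replaced by the operator norm when each point's contribution is small. That would allow larger test samples in high dimensions.

## A Technical Background

We use the setting of Section 4. For a trajectory $\theta$, extend $K$ to all $j,l\in[n]$, and define
$$
a^w_j(\theta)=\sum_t\Big\langle v_{t,j},\ \theta_t-u_t-\sum_lw_lv_{t,l}\Big\rangle .
$$
Then $K$ is positive semidefinite, $|K_{jl}|\le\mu^2$, and $a^{w+h}=a^w-Kh$. The vector $a$ of Section 4 is the restriction of $a^{1_S/p}$ to $S$.

**Lemma 13.**

1. For $w,h\in\mathbb R^n$,
$$
\frac{\mathrm dP_{w+h}}{\mathrm dP_w}=e^{h^\top a^w-h^\top Kh/2}=\mathbb E_{b\sim\mathcal N(0,K)}\,e^{h^\top(a^w+\mathrm ib)}.
$$
2. Under $P_w$, we have $\Pr(|a_j^w|\ge s)\le2e^{-s^2/(2\mu^2)}$ for $s>0$, and $\mathbb E\,e^{(a_j^w)^2/(4\mu^2)}\le\sqrt2$.
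3. If $b\sim\mathcal N(0,K)$, $\lambda\ge0$, and $\lambda\operatorname{tr}K<1$, then
$$
\mathbb E\,e^{\lambda\|b\|^2/2}=\det(\mathrm{Id}-\lambda K)^{-1/2}\le(1-\lambda\operatorname{tr}K)^{-1/2}.
$$

*Proof.* Part 1 follows by multiplying the ratios of the Gaussian transition densities, and then using the Gaussian characteristic function.

Taking $h=\lambda e_j$ in part 1 gives $\mathbb Ee^{\lambda a_j^w}\le e^{\lambda^2\mu^2/2}$ for all real $\lambda$. Chernoff's bound gives the first claim of part 2. Averaging over $\lambda\sim\mathcal N(0,1/(2\mu^2))$ gives the second.

For part 3, diagonalize $K$ and use $\prod_j(1-z_j)\ge1-\sum_jz_j$ for $z_j\in[0,1]$. ∎

## B Analysis of the Corrected Split Trainer

### B.1 Proof of Lemma 7

The set $S$ has probability $p^{|S|}q^{n-|S|}$. The coefficient of $P_{1_R}$ in $\mathbb E_S\Lambda_S$ is therefore
$$
\sum_{S\supseteq R}q^{n-|S|}(-q)^{|S\setminus R|}=(q-q)^{n-|R|}.
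$$
It equals one for $R=[n]$ and zero otherwise.

Next, apply Lemma 13(1) with $w=1_S/p$ and $h=1_R-1_S/p$. The entries of $h$ are $-q/p$ on $R$ and $-1/p$ on $S\setminus R$. With $z=a+\mathrm ib$, the sum over $R$ factors as
$$
\prod_{j\in S}\frac{e^{-qz_j/p}-qe^{-z_j/p}}{p}=\prod_{j\in S}\Psi(z_j).\qquad∎
$$

### B.2 Proof of Lemma 8

All indices in this proof range over $S$. Put $\kappa=q/((1-\gamma)p)^2$. Since $S$ is small,
$$
\kappa\operatorname{tr}K\le\kappa|S|\mu^2\le\frac{1-4\gamma}{(1-\gamma)^2}\le1-2\gamma. \tag{3}
$$

**Step 1: bounds on the real line.** For $y\ge-\gamma p$ we have $e^y-q\ge p+y\ge(1-\gamma)p$. Hence $\Psi(y)>0$ on this half-line. Let $g=\log\Psi$ and $r(y)=q/(e^y-q)$. Then
$$
g(0)=g'(0)=0,\qquad g'=r-\frac qp,\qquad -g''=r(1+r)=\frac{qe^y}{(e^y-q)^2}.
$$
The function $r$ is positive and decreasing. Evaluating at $y=-\gamma p$ therefore gives
$$
0<r(1+r)\le\kappa,\qquad1+2r\le3/p. \tag{4}
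$$
The function $g'^2+2\kappa g$ has derivative $2g'(g''+\kappa)$. This is nonnegative for $y<0$ and nonpositive for $y>0$, so the function is maximized at zero. Thus
$$
g'(y)^2\le-2\kappa g(y)\qquad(y\ge-\gamma p). \tag{5}
$$

**Step 2: the saddle point.** Apply $g'$ coordinatewise, and consider the map $y\mapsto a-Kg'(y)$ on the cube $\|y\|_\infty\le\gamma p$. By (3) and (4), its Lipschitz constant in the maximum norm is at most $1-2\gamma$. It maps the cube into itself, because $\eta p+(1-2\gamma)\gamma p=\gamma p$. Let $y$ be its fixed point, and put $h=g'(y)$ and $r_j=r(y_j)$.

For $H(z)=e^{w^\top z}$ with real $w$, direct calculation gives
$$
\mathbb E_bH(a+\mathrm ib)=e^{h^\top Kh/2}\,\mathbb E_b\big[e^{-\mathrm ih^\top b}H(a-Kh+\mathrm ib)\big].
$$
By linearity, this also holds for $H(z)=\prod_j\Psi(z_j)$. Since $a-Kh=y$, we obtain
$$
F(a,K)=e^A\,\mathbb E_b\prod_j\psi_j(b_j), \tag{6}
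$$
where
$$
A=\tfrac12h^\top Kh+\sum_jg(y_j),\qquad\psi_j(s)=e^{-\mathrm ir_js}\big(1+r_j(1-e^{-\mathrm is})\big).
$$
By (3), $h^\top Kh\le\|h\|^2/\kappa$. Together with (5), this gives $A\le0$.

**Step 3: modulus and phase.** For real $s$,
$$
|\psi_j(s)|^2=1+2r_j(1+r_j)(1-\cos s)\in[1,e^{\kappa s^2}].
$$
Let $\vartheta_j$ be the continuous argument of $\psi_j$ with $\vartheta_j(0)=0$. Differentiation gives
$$
\vartheta_j'(s)=\operatorname{Im}\frac{\psi_j'(s)}{\psi_j(s)}=-\frac{r_j(1+r_j)(1+2r_j)(1-\cos s)}{|\psi_j(s)|^2}.
$$
By (4), $|\vartheta_j(s)|\le\kappa|s|^3/(2p)$.

Put $M=\prod_j|\psi_j(b_j)|$ and $\Theta=\sum_j\vartheta_j(b_j)$. Then
$$
F=e^A\,\mathbb E[M\cos\Theta],\qquad 1\le M\le e^{\kappa\|b\|^2/2}.
$$
Lemma 13(3) and (3) give $\mathbb EM\le B$, so $F\le B$.

Since $(1+\gamma)(1-2\gamma)\le1-\gamma$, they also give $\|M\|_{L^{1+\gamma}}\le\gamma^{-1/2}$. Let $\nu=1+1/\gamma$ be the conjugate exponent. The Gaussian moment bound $\|b_j\|_{L^{3\nu}}\le\mu\sqrt{3\nu}$ yields
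$$
\|\Theta\|_{L^\nu}\le\frac{\kappa|S|\mu^3(3\nu)^{3/2}}{2p}\le\frac{(3\nu)^{3/2}}{2\sqrt m}.
$$
By Hölder's inequality and $m\ge m_0$, we have $\mathbb E[M|\Theta|]\le1/2$. Therefore
$$
\mathbb E[M\cos\Theta]\ge\mathbb EM-\mathbb E[M|\Theta|]\ge\tfrac12, \tag{7}
$$
and $F>0$. ∎

### B.3 Acceptance Probability

Let $\mathcal A_S$ be the set of trajectories with $\|a\|_\infty\le\eta p$, and let $Z_S=\Lambda_S(\mathcal A_S)$. Lemma 8 says nothing about $F$ outside $\mathcal A_S$. A stopping argument makes such a bound unnecessary.

**Lemma 14.** If $m\ge m_0$ and $S$ is small, then $|Z_S-1|\le\delta_1$.

*Proof.* Work under $Q_S$, and realize $\xi_t$ as $V_t-V_{t-1}$ for a $d$-dimensional Brownian motion $V$. For $s\in[0,T]$ and $j,l\in S$, let
$$
a_j(s)=\int_0^s\langle v_{\lceil t\rceil,j},\mathrm dV_t\rangle,\qquad K_{jl}(s)=\int_0^s\langle v_{\lceil t\rceil,j},v_{\lceil t\rceil,l}\rangle\,\mathrm dt .
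$$
The process $F_s=F(a(s),K(s))$ is a finite linear combination of the processes $\exp(h^\top a(s)-h^\top K(s)h/2)$ with deterministic $h$. These are martingales because $K(s)$ is bounded. Moreover, $F_0=1$.

Let $\tau$ be the first time that $\|a(s)\|_\infty=\eta p$, with $\tau=\infty$ if this never happens. Optional stopping and Lemma 7 give, respectively,
$$
\begin{aligned}
1&=\mathbb E[F_T;\tau>T]+\mathbb E[F_\tau;\tau\le T],\\
Z_S&=\mathbb E[F_T;\tau>T]+\mathbb E[F_T;\tau\le T,\ \mathcal A_S].
\end{aligned}
$$
By Lemma 8, the last term in each line lies in $[0,B\Pr(\tau\le T)]$. The exponential maximal inequality gives $\Pr(\tau\le T)\le2|S|e^{-\eta^2m/2}$. Finally, $|S|\le m/q$ because $S$ is small. ∎

### B.4 Proof of Proposition 9

If $m<m_0$ or $\delta_1>1/2$, the algorithm uses one run, and the claimed distance bound exceeds one for suitable $C$ and $c$. We therefore assume $m\ge m_0$ and $\delta_1\le1/2$.

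For small $S$, each run is accepted with probability $Z_S/B\ge1/(2B)$. This proves the bound on the number of runs. The accepted run has law $\Lambda_S(\,\cdot\cap\mathcal A_S)/Z_S$.

**Step 1: reduction to bad pairs.** In the rest of the proof, $\theta\sim P_{\mathbf 1}$ is drawn *independently* of $S$. Put
$$
\bar a=a^{\mathbf 1},\qquad\zeta=1_S/p-\mathbf 1,\qquad W=\frac{\mathrm d\Lambda_S}{\mathrm dP_{\mathbf 1}}(\theta).
$$
The $\zeta_j$ are independent and centered, with variance $q/p$ and $|\zeta_j|\le1/p$. Let $\mathcal B$ be the event that $S$ is not small or $\theta\notin\mathcal A_S$.

By Lemma 7, $\mathbb E_SW=1$. By Lemmas 8 and 14, the density of the output with respect to $P_{\mathbf 1}$ is at least
$$
\frac{\mathbb E_S[W1_{\mathcal B^c}]}{1+\delta_1}\ge1-\delta_1-\mathbb E_S[|W|1_{\mathcal B}].
$$
The total variation distance is the expectation of the positive part of one minus this density, and that positive part is at most one. By Cauchy-Schwarz, every set $\mathcal T$ of trajectories thus satisfies
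$$
\mathrm{TV}\le\delta_1+P_{\mathbf 1}(\mathcal T^c)+\Pr(\mathcal B)^{1/2}\sup_{\theta\in\mathcal T}(\mathbb E_SW^2)^{1/2}. \tag{8}
$$

**Step 2: bad pairs are rare.** If $|c_l|\le\mu^2$, then $\sum_lc_l\zeta_l$ has variance at most $\mu^2$ by (1), and its terms are bounded by $\mu^2/p$. Bernstein's inequality gives
$$
\Pr\Big(\Big|\sum_lc_l\zeta_l\Big|>sp\Big)\le2e^{-s^2m/3}\qquad(0<s\le1). \tag{9}
$$
If $S$ is not small, then (1) implies $\sum_lq\mu^2\zeta_l>4\gamma p$.

Next, $a^{1_S/p}=\bar a-K\zeta$, and $|K_{jj}\zeta_j|\le p/m\le\eta p/4$. So if $\theta\notin\mathcal A_S$, some $j\in S$ satisfies
$$
|\bar a_j|>\frac{\eta p}2\qquad\text{or}\qquad\Big|\sum_{l\ne j}K_{jl}\zeta_l\Big|>\frac{\eta p}4 .
$$
Both events are independent of $\{j\in S\}$. We apply Lemma 13(2) to the first, and (9) conditionally on $\theta$ to the second. Since (1) gives $pn\le m/q$,
$$
\Pr(\mathcal B)\le2e^{-16\gamma^2m/3}+2pn\big(e^{-\eta^2m/8}+e^{-\eta^2m/48}\big)\le\frac{6m}qe^{-\eta^2m/48}. \tag{10}
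$$

**Step 3: the second moment.** Apply Lemma 13(1) with $w=\mathbf 1$ to each term of (2). With $z=\bar a+\mathrm ib$, an index outside $S$ contributes the factor $e^{-z_j}$, and an index in $S$ contributes $(1-qe^{-z_j})/p$. Hence
$$
W=\mathbb E_b\prod_{j=1}^n\big(1+\zeta_j(1-e^{-z_j})\big).
$$
Minkowski's inequality and the independence of the $\zeta_j$ give
$$
(\mathbb E_SW^2)^{1/2}\le\mathbb E_b\prod_j\Big(1+\frac qp|1-e^{-z_j}|^2\Big)^{1/2}\le\mathbb E_b\exp\Big(\frac q{2p}\sum_j|1-e^{-z_j}|^2\Big).
$$
Let $\sigma=\eta^2/288$, and choose
$$
\mathcal T=\{\|\bar a\|_\infty\le4\gamma,\ \ \|\bar a\|^2\le\sigma m\,n\mu^2\}.
$$
On $\mathcal T$,
$$
|1-e^{-z_j}|^2=(1-e^{-\bar a_j})^2+2e^{-\bar a_j}(1-\cos b_j)\le3\bar a_j^2+e^{4\gamma}b_j^2 .
$$
By (1), we have $(q/p)\|\bar a\|^2\le\sigma m$ and $e^{4\gamma}(q/p)\operatorname{tr}K\le e^{4\gamma}(1-8\gamma)\le1-4\gamma$. Lemma 13(3) now yields
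$$
\sup_{\theta\in\mathcal T}(\mathbb E_SW^2)^{1/2}\le(4\gamma)^{-1/2}e^{\eta^2m/192}. \tag{11}
$$

**Step 4: conclusion.** Convexity and Lemma 13(2) give $\mathbb E\exp(\|\bar a\|^2/(4n\mu^2))\le\sqrt2$. Using also $n\le1/(q\mu^2)$ and $1/\mu^2\ge m$, we get
$$
P_{\mathbf 1}(\mathcal T^c)\le2ne^{-8\gamma^2/\mu^2}+\sqrt2e^{-\sigma m/4}\le\frac{e^{-4\gamma^2m}}{2\gamma^2q}+\sqrt2e^{-\sigma m/4}.
$$
By (10) and (11), the last term of (8) is at most $\sqrt{3m/(2\gamma q)}\,e^{-\eta^2m/192}$. All three terms of (8) therefore have the required form. ∎

### B.5 Proof of Theorem 4

If $N^\star<1$, then $k=0$ and we run the original learner. Otherwise, set
$$
\mu^2=\frac\rho{N^2},\qquad n=\min\Big\{N,\Big\lceil\frac{2N^\star}\varepsilon\Big\rceil\Big\},\qquad q=\Big(1-\frac{3\varepsilon}4\Big)\frac{N^\star}n .
$$
Then $n\ge N^\star$ and $1/n+\mu^2\le(1+\varepsilon/2)/N^\star$. Consequently,
$$
q+qn\mu^2\le(1-3\varepsilon/4)(1+\varepsilon/2)\le1-\varepsilon/4,
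$$
that is, $qn\mu^2\le p-\varepsilon/4$. Thus (1) holds with $\gamma=\varepsilon/32$. We also obtain
$$
p\ge\varepsilon/4,\qquad m\ge pqn\ge\varepsilon N^\star/16,\qquad1/q\le12/\varepsilon .
$$

Given $U$, the trainer picks a uniformly random $n$-set $I\supseteq U$. It absorbs the contributions of the points outside $I$ into $u_t$, and uses $v_{t,j}=\phi_t(x_j,\cdot)/N$ for $j\in I$. Then $P_{\mathbf 1}=P(\hat G)$.

It next draws $L\sim\mathrm{Bin}(n,p)$. If $L\le n-k$, it picks a uniformly random $L$-subset $S$ of $I\setminus U$ and performs steps 2 and 3 of the algorithm. Otherwise it outputs zero. No point of $U$ is read.

Conditionally on $I$, the set $U$ is a uniform $k$-subset of $I$. Hence, conditionally on $I$ and on a value $L\le n-k$, the set $S$ is a uniform $L$-subset of $I$. It can therefore be coupled with the random set of Proposition 9 so that they agree unless $n-L<k$. The variable $n-L$ is binomial with mean $(1-3\varepsilon/4)N^\star$, so Chernoff's bound gives
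$$
\Pr(n-L<k)\le e^{-\varepsilon^2N^\star/32}.
$$
Applying Proposition 9 for each $I$ proves the distortion bound. Finally, $2B=8/\sqrt\varepsilon$. ∎

### B.6 Implementing the Acceptance Decision

The saddle point in Appendix B.2 is the limit of a geometrically convergent iteration. We treat it as computed, and we do not analyze rounding errors.

A Gaussian change of measure in (6) gives $F/B=c_0\,\mathbb EY$, where
$$
c_0=\frac{e^A\det(\mathrm{Id}-\kappa K)^{-1/2}}B\in(0,1],\qquad Y=Me^{-\kappa\|b\|^2/2}\cos\Theta\in[-1,1],
$$
and now $b\sim\mathcal N(0,K(\mathrm{Id}-\kappa K)^{-1})$. By (7), $\mathbb EY\ge1/(2B)$. One draw of $b$ yields a coin with success probability $p_0=(1-\mathbb EY)/2$.

Huber (2016) shows that, if $2p_0\le1-\epsilon_0$ for a known $\epsilon_0>0$, then a $2p_0$-coin can be generated exactly from at most $19/\epsilon_0$ flips of a $p_0$-coin in expectation. We take $\epsilon_0=1/(2B)$. We accept when the $2p_0$-coin fails and an independent $c_0$-coin succeeds. This has probability $F/B$ and uses at most $38B$ Gaussian vectors in expectation.

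## C Lower Bounds

Let the $x_j$ be independent uniform signs, and let $s=\sum_jx_j$. Conditionally on $U$, the withheld signs are independent of the other signs and of the output of a split trainer. Hence, for complex $\chi$ with $|\chi|\le1$ and $\omega\in[0,\pi/2]$, the output satisfies $|\mathbb E\chi(\theta)e^{\mathrm i\omega s}|\le\cos^k\omega$. If the distortion is at most $\delta$, the *original* learner must therefore satisfy
$$
|\mathbb E\,\chi(\theta)e^{\mathrm i\omega s}|\le\cos^k\omega+2\delta\le e^{-k\omega^2/2}+2\delta. \tag{12}
$$

*Proof of Proposition 5.* Here $\theta=\mu s+\xi$ with $\mu=\sqrt\rho/N$. The variable
$$
s-\mu N^\star\theta=(N^\star/N)s-\mu N^\star\xi
$$
has second moment $N^\star$. Take $\chi(\theta)=e^{-\mathrm i\omega\mu N^\star\theta}$ and $\omega^2=\varepsilon/(2N^\star)$. Since $\cos z\ge1-z^2/2$, the left side of (12) is at least $1-\varepsilon/4$. Thus
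$$
2\delta\ge1-\frac\varepsilon4-e^{-(1+\varepsilon)\varepsilon/4}\ge\frac{\varepsilon^2}4-\frac{(1+\varepsilon)^2\varepsilon^2}{32}\ge\frac{\varepsilon^2}8 .
$$

For part 2, take $\omega=\pi/2$ and $\chi(\theta)=e^{-\mathrm i\omega\theta/\mu}$. The left side of (12) is $e^{-\pi^2/(8\mu^2)}$, and $\cos^k\omega=0$. ∎

*Proof of Proposition 6.* Let $\omega=\mu/(12\delta)\le1/12$ and $h(\mathcal D)=12\delta\cos(\omega s)$. Replacing one sign changes $h$ by at most $24\delta\omega=2\mu$.

Take $\chi=\sin$. We have $z\sin(\lambda z)\ge\frac56\lambda z^2$ for $|z|\le1$ and $\lambda\in[0,1]$. Also, $\mathbb E\cos^2(\omega s)=(1+\cos^N(2\omega))/2\ge1/2$. Hence
$$
\mathbb E[\sin\theta\cos\omega s]=e^{-1/2}\,\mathbb E[\sin(12\delta\cos\omega s)\cos\omega s]\ge5e^{-1/2}\delta\ge3\delta .
$$
By (12), $e^{-k\omega^2/2}\ge\delta$, which is the claim. ∎

## D Proof of Theorem 11

**Part 1.** Choose $\beta<\beta_1<\beta_2<1/(1+\alpha)$. For the policy learner, $N^\star=N/(1+\alpha)$. Corollary 10 gives $\theta$ together with $k=\lfloor\beta_2N\rfloor$ test points independent of it.

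We apply Proposition 9 to the predictor learner on a virtual i.i.d. sample of size $n=\lceil e^N\rceil$, with
$$
p=\beta_1N/n\le1/2,\qquad\mu^2=\beta N/n^2.
$$
Condition (1) holds with $1-8\gamma=\beta/\beta_1$, and $m=\beta_1^2N/\beta$.

The algorithm needs only $|S|\sim\mathrm{Bin}(n,p)$ of the virtual points. We draw this number and supply the points from the test sample. If $|S|>k$, we output zero. By Chernoff's bound, this has probability at most $e^{-cN}$. The resulting $\theta'$ is independent of $\theta$. Its law is within $Ce^{-cN}$ of $\mathbb EP^f(\hat G_n)$, where $\hat G_n$ is the empirical distribution of the virtual sample.

The chain rule for relative entropy gives
$$
\mathbb E\,\mathrm{KL}\big(P^f(G)\,\|\,P^f(\hat G_n)\big)=\frac12\,\mathbb E\sum_t\big\|\mathbb E_{\hat G_n}\phi_t-\mathbb E_G\phi_t\big\|^2\le\frac{\beta N}{2n},
$$
where the trajectory is drawn from $P^f(G)$ independently of $\hat G_n$. By Pinsker's and Jensen's inequalities, $\mathbb EP^f(\hat G_n)$ is within $\frac12\sqrt{\beta N/n}$ of $P^f(G)$. This proves the bound on the joint law. The bound on the bias follows from $|J_{\rm PI}|\le1$.

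**Part 2.** Use the learner of Proposition 5 with budgets $\alpha N$ and $\beta N$. Let $G_\pm$ be the distributions on $\{\pm1\}$ with means $\pm N^{-1/2}$. By the central limit theorem, $\mathcal I_{G_\pm}$ converges weakly to
$$
\mathcal N(\pm\sqrt\alpha,1+\alpha)\otimes\mathcal N(\pm\sqrt\beta,1).
$$
Let $\Delta=\sqrt{\alpha/(1+\alpha)+\beta}$, which exceeds one by assumption, and let $\Phi$ be the standard normal distribution function. Testing with the optimal half-plane for the limiting laws gives
$$
\liminf_N\mathrm{TV}(\mathcal I_{G_+},\mathcal I_{G_-})\ge2\Phi(\Delta)-1 .
$$
The distance $\mathrm{TV}(G_+^{\otimes N},G_-^{\otimes N})$ is attained by the event $\sum_jx_j>0$, and it tends to $2\Phi(1)-1$. Processing the sample cannot increase this distance. By the triangle inequality, the larger of a procedure's errors at $G_+$ and $G_-$ has lower limit at least $\Phi(\Delta)-\Phi(1)>0$. ∎
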